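# A one-inequality proof of the coherence condition for block orthogonal matching pursuit with a sensing dictionary

Claude

*Autonomous unpublished manuscript*

Huang, Guan, Wan and Mehbodniya gave a cross-coherence condition under which block orthogonal matching pursuit (BOMP) with a sensing dictionary selects only correct blocks of a noise-free block-sparse signal. We derive their theorem from a single triangle inequality. We keep their constant and their normalization, in which each sensing atom has inner product one with its own atom. Applied to a vector, the inequality shows that the mean score of the correct blocks exceeds the score of every wrong block. Applied to a matrix, it gives their exact recovery condition. Recovery of the signal follows if the two dictionaries coincide or if the residual is updated obliquely. An example shows that recovery can fail with the orthogonal update of the original algorithm.

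**Key words:** Block-sparsity, sensing dictionary, orthogonal matching pursuit, cross block-coherence, diagonal dominance.

## INTRODUCTION

Orthogonal matching pursuit (OMP) looks for a sparse solution of $\mathbf y=\Phi\mathbf x$ by repeatedly choosing the column of $\Phi$ most correlated with a residual. Tropp (2004) gave a matrix condition for its success and deduced that condition from small coherence. Eldar et al. (2010) carried both results over to block-sparse vectors. Schnass and Vandergheynst (2008) proposed computing the correlations with a second matrix $\Psi$, the sensing dictionary.

Huang et al. (2011) combined these two extensions. Their main result, Theorem 2, says that a bound on the cross-coherences of a normalized pair $\Psi,\Phi$ forces the choice of a correct block. Its proof also establishes a matrix condition of Tropp's type. That proof rests on three lemmas of Eldar et al. (2010), concerning mixed operator norms, a submultiplicative block norm and the Neumann series. A shorter route to correct selection is to examine the largest coefficient block (Donoho et al., 2006; Ben-Haim and Eldar, 2011), but this leaves the matrix condition to a separate argument.

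In this paper we sum over the correct blocks instead of singling one out. The resulting inequality gives correct selection, invertibility and the matrix condition, each by substitution. The proof uses only the triangle inequality and basic properties of the spectral norm.

Theorem 1 of Huang et al. (2011), which links the matrix condition to recovery, needs two corrections. First, an adjoint is missing from its hypothesis unless the cross Gram matrix is Hermitian. Second, it asserts recovery, whereas its proof shows only that no wrong block is selected. Their algorithm can select a correct block twice and stall, so the recovery assertion is false as written. We prove recovery under the corrected hypothesis after changing the residual update, and give counterexamples for both points.

## BLOCK-SPARSE MODEL AND BOMP

Let $\Phi=[\Phi[1]\ \cdots\ \Phi[N]]\in\mathbb C^{d\times Np}$ have unit-norm columns $\phi_m$, grouped into blocks of $p$ columns. Split $\mathbf x\in\mathbb C^{Np}$ into corresponding blocks $\mathbf x[i]$, and let $\mathbf y=\Phi\mathbf x$. We write $\Lambda_0$ for the set of indices of the non-zero blocks of $\mathbf x$, and $K=|\Lambda_0|\ge1$. Blocks indexed by $\Lambda_0$ are called correct and the others wrong. For an index set $E$, the matrix $\Phi_E$ consists of the blocks indexed by $E$, and $\Phi_0=\Phi_{\Lambda_0}$.

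The symbols $H$, $\dagger$ and $\rho$ denote conjugate transpose, pseudo-inverse and spectral norm. A maximum over an empty set is zero.

BOMP starts from $\mathbf r_0=\mathbf y$ and $E_0=\emptyset$. At step $k=1,\dots,K$, it chooses an index $i_k$ maximizing $\|\Phi^H[i]\mathbf r_{k-1}\|_2$, puts $E_k=E_{k-1}\cup\{i_k\}$, and updates the residual by

$$\mathbf r_k=\mathbf y-\Phi_{E_k}\Phi_{E_k}^\dagger\mathbf y. \tag{1}$$

Its output is $\Phi_{E_K}^\dagger\mathbf y$ on the blocks in $E_K$ and zero elsewhere.

## THE MODIFIED BOMP

### Selection with a sensing dictionary

Let $\Psi\in\mathbb C^{d\times Np}$ have columns $\psi_m$. Define $\Psi[i]$, $\Psi_E$ and $\Psi_0$ as for $\Phi$, and let $\overline\Psi_0$ consist of the blocks outside $\Lambda_0$. The modified BOMP differs from BOMP only in choosing $i_k$ to maximize the *score* $\|\Psi^H[i]\mathbf r_{k-1}\|_2$. We assume

$$\psi_m^H\phi_m=1\quad\text{for all } m. \tag{2}$$

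Huang et al. (2011) use (2) tacitly in their estimate (26) and require it in their design of $\Psi$. Some normalization is necessary, since shrinking $\Psi$ shrinks the coherences below without changing any selection.

The cross block-coherence and the cross sub-coherence are

$$\tilde\mu_B=\frac1p\max_{i\ne j}\rho(\Psi^H[i]\Phi[j]),\qquad \tilde\upsilon=\max_{\substack{m\ne n\\ \text{in the same block}}}|\psi_m^H\phi_n|.$$

Put $a=(p-1)\tilde\upsilon$ and $b=p\tilde\mu_B$. The hypothesis of the main theorem is $Kp<(\tilde\mu_B^{-1}+p-(p-1)\tilde\upsilon\tilde\mu_B^{-1})/2$. Clearing denominators, which also admits $\tilde\mu_B=0$, it reads

$$a+(2K-1)b<1. \tag{3}$$

Its conclusion, condition (18) of Huang et al. (2011), is the *selection property*:

$$\max_{j\notin\Lambda_0}\|\Psi^H[j]\Phi_0\mathbf h\|_2<\max_{i\in\Lambda_0}\|\Psi^H[i]\Phi_0\mathbf h\|_2\quad\text{for all }\mathbf h\ne\mathbf 0. \tag{4}$$

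### Exact recovery condition

Write $\mathbf A=\Psi_0^H\Phi_0$. For a vector or matrix $\mathbf Z$ with $Kp$ rows, cut into blocks $\mathbf Z[i]$ of $p$ rows each, define

$$\sigma(\mathbf Z)=\sum_{i\in\Lambda_0}\rho(\mathbf Z[i]).$$

For a vector, this is the sum of the Euclidean norms of its blocks. The quantity $\rho_c(\mathbf M)$ of Eldar et al. (2010) is the largest value of $\sigma$ on a block of $p$ columns of $\mathbf M$.

**Lemma 1:** If (2) and (3) hold, then

$$\sigma(\mathbf{AZ})>Kb\,\sigma(\mathbf Z)\quad\text{for every }\mathbf Z\ne\mathbf 0. \tag{5}$$

**Proof:** Let $\mathbf D=\mathbf I-\mathbf A$. Its off-diagonal blocks have norm at most $b$. By (2), each diagonal block has zero diagonal, so it is the sum of its other $p-1$ cyclic diagonals. Each of these is a permutation matrix times a diagonal matrix with entries of modulus at most $\tilde\upsilon$, so the block has norm at most $a$. The triangle inequality applied to $\mathbf Z=\mathbf{AZ}+\mathbf{DZ}$ gives

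$$\sigma(\mathbf Z)\le\sigma(\mathbf{AZ})+\sum_{i,l\in\Lambda_0}\rho(\mathbf D[i,l])\,\rho(\mathbf Z[l])\le\sigma(\mathbf{AZ})+\big(a+(K-1)b\big)\sigma(\mathbf Z).$$

By (3), $1-a-(K-1)b>Kb$, and (5) follows. ∎

The next statement is the selection part of Theorem 1 of Huang et al. (2011), with the adjoint restored. Its proof is the argument of Tropp (2004). We include it for completeness and do not use it in proving Theorem 2.

**Theorem 1:** If $\mathbf A$ is invertible and

$$\rho_c\big((\mathbf A^H)^{-1}\Phi_0^H\overline\Psi_0\big)<1, \tag{6}$$

then (4) holds.

**Proof:** Let $\mathbf h\neq\mathbf 0$, so that $\mathbf{Ah}\ne\mathbf 0$. For $j\notin\Lambda_0$, put $\mathbf Z=(\mathbf A^H)^{-1}\Phi_0^H\Psi[j]$. Then

$$\Psi^H[j]\Phi_0\mathbf h=\mathbf Z^H\mathbf{Ah}=\sum_{i\in\Lambda_0}\mathbf Z[i]^H\,\Psi^H[i]\Phi_0\mathbf h.$$

The norm of this vector is at most $\sigma(\mathbf Z)$ times the right side of (4). That side is positive, and $\sigma(\mathbf Z)<1$. ∎

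We now prove the main theorem.

**Theorem 2:** Suppose that (2) and (3) hold. Then:

(i) The selection property (4) holds, even with the maximum over $\Lambda_0$ replaced by the mean.

(ii) The matrix $\mathbf A$ is invertible, and both (6) and

$$\rho_c\big(\mathbf A^{-1}\Phi_0^H\overline\Psi_0\big)<1 \tag{7}$$

hold. Condition (7) is the one printed as (17) in Huang et al. (2011).

**Proof:** (i) Take $\mathbf Z=\mathbf h$ in (5). For every $j\notin\Lambda_0$,

$$\frac1K\sum_{i\in\Lambda_0}\|\Psi^H[i]\Phi_0\mathbf h\|_2=\frac{\sigma(\mathbf{Ah})}K>b\sum_{l\in\Lambda_0}\|\mathbf h[l]\|_2\ge\|\Psi^H[j]\Phi_0\mathbf h\|_2.$$

(ii) By (5), $\mathbf A$ has trivial kernel. For $j\notin\Lambda_0$, take $\mathbf Z=\mathbf A^{-1}\Phi_0^H\Psi[j]$. The $K$ blocks of $\mathbf{AZ}$ are $\Phi^H[i]\Psi[j]$, so $\sigma(\mathbf{AZ})\le Kb$. If $\sigma(\mathbf Z)\ge1$, this contradicts (5). Hence (7) holds. The hypotheses of Lemma 1 are symmetric in $\Phi$ and $\Psi$, so (5) also holds with $\mathbf A^H$ in place of $\mathbf A$, and the same substitution gives (6). ∎

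Lemma 1 is a diagonal dominance estimate of a classical kind (Varah, 1975), and its column-sum bound is the one used by Eldar et al. (2010) and Huang et al. (2011). Summing coherence inequalities over the support is familiar from the analysis of basis pursuit (Foucart and Rauhut, 2013, Chapter 5). For ordinary OMP, Wang and Shim (2011) bound the best score from below by a root mean square, which they estimate through the eigenvalues of the Gram matrix. The contribution here is the observation that the plain mean loses nothing in the constant and makes (4), (6) and (7) instances of one inequality.

The shortest earlier argument we know is the largest-coefficient argument of Donoho et al. (2006), extended to blocks by Ben-Haim and Eldar (2011) for $\Psi=\Phi$. It adapts to a sensing dictionary. For (4) alone it is comparable in length to ours, though ours needs no extremal block and bounds the mean. The main saving is that part (ii) needs no second estimate.

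Part (ii) cannot be read off from (4). For example, take $p=K=2$, $\Phi=\mathbf I_6$, $\Psi_0=\Phi_0$ equal to the first two blocks, and

$$\Psi^H[3]=[\operatorname{diag}(0.6,0)\ \ \operatorname{diag}(0,0.6)\ \ \mathbf I_2].$$

Then (4) holds because $0.6\sqrt2<1$, but the left sides of (6) and (7) equal $1.2$.

## ALGORITHM FOR UPDATING THE RESIDUAL

The residual (1) is orthogonal to the selected blocks of $\Phi$, but it need not be orthogonal to those of $\Psi$. A selected block can therefore win again. To prevent this, replace (1), for $k<K$, by the *oblique update*:

$$\mathbf r_k\text{ is any non-zero vector in the range of }[\mathbf y\ \ \Phi_{E_k}]\text{ with }\Psi_{E_k}^H\mathbf r_k=\mathbf 0. \tag{8}$$

When $\Psi_{E_k}^H\Phi_{E_k}$ is invertible, this is, up to a scalar, a block form of the oblique projection update of Lee et al. (2012). The form (8) avoids assuming that invertibility.

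**Theorem 3:** Suppose that (4) holds, as it does under the hypotheses of Theorem 1 or of Theorem 2. Then, however ties are broken:

(i) With update (1), the modified BOMP selects only correct blocks.

(ii) With update (8), it is well defined and recovers $\mathbf x$ in $K$ steps.

(iii) If $\Psi=\Phi$, it also recovers $\mathbf x$ in $K$ steps with update (1).

**Proof:** By (4), $\Phi_0$ is injective. Suppose that $0\le k<K$ and $E_k\subseteq\Lambda_0$. Since $E_k$ misses a non-zero block of $\mathbf x$, the vector $\mathbf y$ lies outside the range of $\Phi_{E_k}$. Thus (1) gives a non-zero residual. Also, (8) imposes $p|E_k|$ linear equations on a space of dimension $p|E_k|+1$, so it has a solution.

With either update, $\mathbf r_k=\Phi_0\mathbf h$ for some $\mathbf h\ne\mathbf 0$. By (4), the index $i_{k+1}$ is correct and has positive score. Induction gives (i).

Under (8), all earlier indices have score zero, so $i_{k+1}$ is new. Hence $E_K=\Lambda_0$, and $\Phi_0^\dagger\mathbf y$ consists of the non-zero blocks of $\mathbf x$. This proves (ii). If $\Psi=\Phi$, the residual (1) satisfies (8), which proves (iii). ∎

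Condition (3) persists when $K$ decreases. Under (2) and (3), parts (ii) and (iii) therefore cover all vectors with at most $K$ non-zero blocks, provided the algorithm stops as soon as $\mathbf y$ lies in the range of $\Phi_{E_k}$. Part (iii) contains the BOMP guarantee of Eldar et al. (2010).

## NUMERICAL EXAMPLES

The first example shows that (2) and (3) do not imply recovery with update (1), even when $\Psi^H\Phi$ is Hermitian. Take $p=1$, $d=6$, $N=7$, $K=3$ and

$$\phi_1=\tfrac14(\sqrt{15},1,0,0,0,0)^T,\quad \phi_2=\tfrac14(-\sqrt{15},1,0,0,0,0)^T,\quad \phi_3=\tfrac14(0,-3,\sqrt7,0,0,0)^T.$$

Their sum $\mathbf v$ has squared norm $1/2$. Let $\mathbf u_1,\dots,\mathbf u_4$ be unit vectors forming a regular tetrahedron centered at the origin in the last three coordinates. Put $\phi_{3+l}=-\mathbf v/4+\sqrt{31/32}\,\mathbf u_l$.

The seven atoms have unit norm, span the space and sum to zero. Thus $\Phi^\dagger\Phi=\mathbf I-\mathbf J/7$, where $\mathbf J$ is the all-ones matrix. Setting $\Psi^H=\frac76\Phi^\dagger$ gives

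$$\Psi^H\Phi=(7\mathbf I-\mathbf J)/6.$$

So (2) holds, $a=0$ and $b=1/6$, and the left side of (3) is $5/6$. By Theorem 2, conditions (6) and (7) hold too.

Let $\mathbf x=(48,32,16,0,0,0,0)^T$. From $\phi_1^H\phi_2=-7/8$ and $\phi_1^H\phi_3=\phi_2^H\phi_3=-3/16$, update (1) gives the residuals $\mathbf r_{k-1}=\Phi_0\mathbf h$ in Table 1.

**Table 1.** Scores under the orthogonal update, multiplied by 6.

| Step $k$ | $\mathbf h^T$ | Atom 1 | Atom 2 | Atom 3 | Atoms 4 to 7 |
|---|---|---|---|---|---|
| 1 | (48, 32, 16) | **240** | 128 | 16 | 96 |
| 2 | (31, 32, 16) | 138 | **145** | 33 | 79 |
| 3 | (24, 24, 16) | **104** | **104** | 48 | 64 |

At step 3 the algorithm repeats atom 1 or atom 2. The residual then stays fixed, and atom 3 is never found. Forbidding repetitions does not help, because step 3 then selects a wrong atom ($64>48$). With update (8), one may take $\mathbf h^T=(8,32,16)$ at step 2 and $\mathbf h^T=(1,1,5)$ at step 3, and atoms 1, 2 and 3 are selected in turn.

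The second example shows that (7) cannot replace (6) in Theorem 1. Take $p=1$ and $\Phi=\mathbf I_3$, and let $\Psi^H$ have rows $(1,2,0)$, $(0,1,0)$ and $(1,\frac12,1)$. For $\mathbf x=(2,-1,0)^T$, the left side of (7) is $1/2$. However, $\Psi^H\mathbf y=(0,-1,\frac32)^T$, so the first selection is wrong.

## Conclusions

For a pair of dictionaries normalized by (2), the coherence condition of Huang et al. (2011) gives inequality (5) in one step. Correct selection and the matrix recovery condition both follow by substitution. In the noise-free model, the signal is then recovered if $\Psi=\Phi$ or if the oblique update is used. With the orthogonal update and a general sensing dictionary, the condition excludes wrong selections but does not guarantee recovery.

## REFERENCES

Ben-Haim Z, Eldar YC (2011). Near-oracle performance of greedy block-sparse estimation techniques from noisy measurements. IEEE J. Sel. Top. Signal Process., 5(5): 1032-1047.

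Donoho DL, Elad M, Temlyakov VN (2006). Stable recovery of sparse overcomplete representations in the presence of noise. IEEE Trans. Inf. Theory, 52(1): 6-18.

Eldar YC, Kuppinger P, Bölcskei H (2010). Block-sparse signals: Uncertainty relations and efficient recovery. IEEE Trans. Signal Process., 58(6): 3042-3054.

Foucart S, Rauhut H (2013). A Mathematical Introduction to Compressive Sensing. Birkhäuser, New York.

Huang A, Guan G, Wan Q, Mehbodniya A (2011). A block orthogonal matching pursuit algorithm based on sensing dictionary. Int. J. Phys. Sci., 6(5): 992-999.

Lee K, Bresler Y, Junge M (2012). Oblique pursuits for compressed sensing. arXiv:1207.2681.

Schnass K, Vandergheynst P (2008). Dictionary preconditioning for greedy algorithms. IEEE Trans. Signal Process., 56(5): 1994-2002.

Tropp JA (2004). Greed is good: Algorithmic results for sparse approximation. IEEE Trans. Inf. Theory, 50(10): 2231-2242.

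Varah JM (1975). A lower bound for the smallest singular value of a matrix. Linear Algebra Appl., 11(1): 3-5.

Wang J, Shim B (2011). A simple proof of the mutual incoherence condition for orthogonal matching pursuit. arXiv:1105.4408.
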